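# When Should the Strongest Task Come First? From Sorting to NP-Hardness in Continual Learning with Data Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Xu and Ji (2026) analyze full data replay in a two-layer cubic network with nonnegatively correlated tasks, and recommend training higher-signal tasks first. We ask whether this order is the best one, and how hard the best one is to find. For task families that satisfy explicit gap conditions, the answer changes sharply with the number $T$ of steps spent on each task. Let $d$ be the dimension and $\eta$ the step size. If $\eta T$ is at least $d^{0.52}$ but polynomially below the memorization time $d^{0.55}$, sorting by signal strength is optimal and matches joint training. If $\eta T$ is polynomially above $d^{0.55}$, we show that gradient descent follows a discrete cascade that depends on the order but not on the replay strategy. It is then NP-hard to distinguish instances in which some order learns all $M$ tasks from instances in which every order leaves all but $M^{\varepsilon}$ tasks at chance. On these instances joint training learns every task, and every order classifies all training samples correctly. Without replay the problem is hard on both sides of the threshold.

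## 1 Introduction

In continual learning a model is trained on a sequence of tasks, and the order of the sequence affects the result. Full data replay, which keeps every past sample in the objective, is the most direct remedy. Its final objective is the same for all orders, so any lasting effect of the order is due to the path taken by the optimizer.

Ding, Xu and Ji (2026) studied this path in a feature learning model. Their conditions for learning task $k$ involve sums of $\alpha_p^3A_{pk}$, where $\alpha_p$ is the signal strength of task $p$ and $A_{pk}\ge0$ is a feature correlation. They conclude that higher-signal tasks should be prioritized, and propose order-aware replay as a direction for future work.

No two tasks in their model are negatively correlated, and no data are discarded. One might therefore expect ordering to be easy. We ask: *what is the best order, and can it be found?*

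Our contributions are as follows.

- **Short stages.** If each task is stopped before noise is memorized, full replay in order of decreasing strength is optimal (Theorem 1).
- **Long stages.** If each task is trained past the memorization time, a single scan of the order determines which features are learned. No way of replaying past samples changes the outcome (Theorem 2).
- **Hardness.** With long stages, the best order is NP-hard to approximate within $M^{1-\varepsilon}$, and higher-signal-first can lose that whole factor (Theorem 3). Strengthening one task can reduce the optimum from $M$ tasks to three (Corollary 1).

| Training per task | No replay | Full replay |
|---|---|---|
| $d^{0.52}\le\eta T\le d^{0.55-\gamma}$ | NP-hard | sort by strength |
| $\eta T\ge d^{0.55+\gamma}$ | NP-hard | NP-hard |

Here $\gamma>0$ is an arbitrarily small constant.

## 2 Related Work

**Task Ordering.** Theoretical results on ordering mostly concern linear models without replay. They cover cyclic and random orders (Evron et al., 2022), similarity-based rules (Lin et al., 2023; Li and Hiratani, 2025), and greedy orders (Tsipory et al., 2025). Lad et al. (2009) and Bell and Lawrence (2022) connect ordering to hard combinatorial problems through surrogate pairwise scores. Our hardness result concerns the test error of the trained network itself.

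Knoblauch et al. (2020) show that optimal continual learning is NP-hard in general. A recent re-examination (arXiv:2612.28835) traces that hardness to the joint learning problem. In our instances joint training succeeds, so the difficulty lies entirely in the sequencing.

**Feature Learning.** We use the signal–noise decomposition of Cao et al. (2022) and tensor power estimates in the style of Allen-Zhu and Li (2020) and Jelassi and Li (2022). Zhang and Cao (2024) show that a pretrained feature lowers the signal needed for fine-tuning, which is comparable to one step of our cascade. That well-classified samples stop driving learning is known as gradient starvation (Pezeshki et al., 2021).

The closest conceptual predecessor is Shin et al. (2024). To explain the cost of warm starts, they postulate a discrete process in which memorized and well-classified samples contribute no gradient. We derive a discrete process from gradient descent, for correlated tasks, and study its optimization over orders.

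## 3 Preliminaries

**Problem Setup.** There are $M$ tasks. Task $p$ has a unit feature $v_p\in\mathbb R^d$ and a strength $\alpha_p>0$, and $A_{pq}=\langle v_p,v_q\rangle\ge0$.

**Definition 1 (Data).** A sample of task $p$ has a uniform label $y\in\{\pm1\}$ and input $x=(\alpha_pyv_p,\ \xi)$. The noise $\xi\sim\mathcal N(0,\sigma_\xi^2H)$ is independent of $y$, and $H$ is the orthogonal projector onto $\{v_1,\dots,v_M\}^\perp$.

Ding, Xu and Ji write $H=I-\sum_pv_pv_p^\top$, which is not positive semidefinite for correlated features. The projector implements their requirement that noise be orthogonal to the features. Each task has $n$ independent training samples, indexed by $D_p$, and $N=nM$.

**Learner Model.** The network is
$$F(W,x)=\sum_{r=1}^R\langle w_r,x^1\rangle^3+\langle w_r,x^2\rangle^3,$$
with independent initial weights $w_r^0\sim\mathcal N(0,\sigma_0^2I)$.

**Data Replay Training.** Tasks arrive in an order $\pi$. Each arrival starts a stage of $T$ steps of
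$$W^{t+1}=W^t-\eta\sum_i\omega_i^t\,\nabla\log\big(1+e^{-y_iF(W^t,x_i)}\big).$$
A *replay strategy* is any choice of weights $\omega_i^t\in[0,1]$, possibly adaptive, with two properties:

- Samples of tasks that have not arrived have weight zero.
- Each sample has total weight at least $T/N$ during its own task's stage.

*Full replay* gives weight $1/(nm)$ to every available sample in stage $m$. *No replay* gives weight zero to samples of earlier tasks. For comparison, *joint training* gives weight $1/N$ to all samples for $MT$ steps. An order is *higher-signal-first* if $\alpha_p$ is nonincreasing along it.

**Definition 2 (Outcomes).** Fix $\gamma\in(0,10^{-3}]$. A task is *learned* if its test error is at most $\exp(-d^\gamma)$. It is *at chance* if its test error is within $d^{-\gamma/2}$ of $1/2$.

## 4 Main Results

**Condition 1.** The dimension $d$ is sufficiently large, and
$$\sigma_\xi=\Theta(d^{-0.51}),\qquad \sigma_0=\Theta\big((n/R)^{1/3}d^{-0.52}\big),\qquad \eta\le d^{-0.01},$$
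$$(4N)^{C_0}\log d\le R\le d^{c_0},\qquad \log T\le d^{c_0}.$$
Here $C_0$ is a large absolute constant, and $c_0>0$ is a small constant depending on $\gamma$.

The noise and initialization scales are those of Ding, Xu and Ji. We add a smaller step size and a lower bound on the width. Their polylogarithmic range for $n$ and $R$ is permitted when $M$ is polylogarithmic.

Interactions between tasks are governed by the *transfer coefficient*
$$K_{qp}=\alpha_qA_{pq}/\alpha_p,\qquad K_{qq}=1 .$$
Fitting task $p$ by its feature adds roughly $v_p/\alpha_p$ to a neuron. Task $q$ then inherits a preactivation of roughly $K_{qp}$.

**Condition 2.** Each task is either a *source*, with $d^\gamma\le\alpha_q\le d^{0.002}$, or *weak*, with $\alpha_q\le d^{-0.15}$. For all $p\ne q$:

1. Either $K_{qp}\ge d^\gamma$, in which case $p$ *blocks* $q$, or $K_{qp}\le d^{-\gamma}$.
2. If $q$ is a source, then $K_{qp}\le d^{0.2}$. If $q$ is weak, then $K_{qp}\le d^{0.005}$.
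3. If $q$ is weak and $p$ does not block it, then either $\alpha_q^2K_{qp}\ge d^{-0.52+\gamma}$, in which case $p$ *ignites* $q$, or $K_{qp}\le d^{-0.27}$, in which case $p$ is *faint* for $q$.

A source can learn its feature from the random initialization, while a weak task needs help. An igniter supplies enough of a start to outrun the noise. A blocker supplies so much that the task is fitted before it produces any gradient.

**Definition 3.**

- The *reachable set* $\mathcal R$ is the smallest set that contains the sources and every task ignited or blocked by one of its members.
- The *cascade* $\mathcal A(\pi)$ is built by scanning $\pi$, starting from the empty set. Task $q$ is added if no current member blocks it, and it is a source or is ignited by a current member.
- A set $S$ *covers* $q$ if $K_{qp}\ge d^{-1/2+\gamma}$ for some $p\in S$.
- A set $S$ *misses* $q$ if $q$ is weak, all other tasks are faint for $q$, and $K_{qp}\le d^{-0.53-\gamma}$ for all $p\in S$.

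All results below hold on one event, of probability $1-O(1/d)$ over the data and the initialization. They hold on it simultaneously for all orders and all replay strategies.

**Theorem 1 (Short Stages).** *Assume Conditions 1 and 2.*

- *If $d^{0.52}\le\eta T\le d^{0.55-\gamma}$, full replay in any higher-signal-first order learns every task covered by $\mathcal R$. Joint training does so whenever $\eta T\ge d^{0.52}$.*
- *For every $T$, every order and replay strategy leaves the tasks missed by $\mathcal R$ at chance. So does joint training.*

*In particular, if every task is covered or missed by $\mathcal R$, higher-signal-first with full replay is optimal for short stages.*

**Theorem 2 (Cascade).** *Assume Conditions 1 and 2, and one of the following:*

- *(i) $\eta T\ge d^{0.55+\gamma}$, with an arbitrary replay strategy;*
- *(ii) $\eta T\ge d^{0.52}$, with no replay.*

*After training in the order $\pi$, every task covered by $\mathcal A(\pi)$ is learned, and every task missed by $\mathcal A(\pi)$ is at chance. In case (i), every training sample is classified correctly.*

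**Replay Helps Only Before Memorization.** With short stages, a task that arrives too early waits in the buffer until an igniter appears. With long stages its samples are memorized while it waits, and replaying them can no longer teach its feature. The failures in Theorem 2 do not come from forgetting. The proof shows that a task, once covered by the cascade built so far, stays learned.

**Theorem 3 (Hardness).** *Fix $\varepsilon\in(0,1)$. A 3-CNF formula $\varphi$ can be mapped in polynomial time to an instance that satisfies Conditions 1 and 2, has $d=\operatorname{poly}(M)$, and has one source and two distinct weak strengths. The set $\mathcal R$ covers all $M$ tasks, so Theorem 1 learns them all. In either regime of Theorem 2:*

- *If $\varphi$ is satisfiable, some order learns all $M$ tasks.*
- *If $\varphi$ is unsatisfiable, every order leaves more than $M-M^\varepsilon$ tasks at chance.*
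- *In both cases, every higher-signal-first order leaves more than $M-M^\varepsilon$ tasks at chance.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm given the strengths and correlations finds an order whose number of learned tasks is within a factor $M^{1-\varepsilon}$ of the optimum.*

The exponent $0.55$ is therefore sharp. On the same instances, higher-signal-first with full replay learns $M$ tasks just below it and fewer than $M^\varepsilon$ just above it.

Two weak strengths are also necessary. With one source and one weak strength, no weak task has a blocker, and a breadth-first order gives $\mathcal A(\pi)=\mathcal R$.

**Corollary 1 (More Signal Can Hurt).** *In the regimes of Theorem 2, there is an instance in which some order learns all $M$ tasks, but after one strength is increased, every order leaves at least $M-3$ tasks at chance. Decreasing one correlation restores the optimum to $M$.*

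**Comparison with Existing Work.** The sums used by Ding, Xu and Ji involve only the direct neighbors of a task, and they increase with every strength and correlation. Our results show that transfer travels along paths of any length and is not monotone. Our threshold is their memorization time, $\eta T\approx 1/(\sigma_0(\sigma_\xi\sqrt d)^3)$. Their theorems assert the existence of suitable stopping times, whereas ours describe given stage lengths. We use none of their theorems.

## 5 Transfer Across $M$ Tasks

This section states the lemmas behind the theorems. Proofs are in the supplement.

Write $x\lesssim y$ if $x\le d^{Cc_0}y$ for an absolute constant $C$. Finitely many such constants occur, and we take $c_0$ small enough that each has $Cc_0\le\gamma/10$. Set
$$\delta=(2R)^{-1/3},\qquad L=\big(2\log(MTd^{10})\big)^{1/3}.$$
Then $N,R,L,1/\delta\lesssim1$.

We track the signal and noise preactivations
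$$a_{rq}^t=\alpha_q\langle w_r^t,v_q\rangle,\qquad b_{ri}^t=y_i\langle w_r^t,\xi_i\rangle .$$
A sample $i\in D_q$ has margin $\mu_i=\sum_r(a_{rq}^3+b_{ri}^3)$. Put
$$\ell_i=\frac1{1+e^{\mu_i}},\qquad \lambda_i^t=3\eta\,\omega_i^t\ell_i^t,\qquad \Lambda_q^t=\sum_{i\in D_q}\lambda_i^t .$$
The amounts that a task and a sample contribute to their own preactivations are
$$g_{rq}^t=\alpha_q^2\sum_{u<t}\Lambda_q^u(a_{rq}^u)^2,\qquad h_{ri}^t=\|\xi_i\|^2\sum_{u<t}\lambda_i^u(b_{ri}^u)^2 .$$
Both are nondecreasing in $t$. Call task $q$ *active* if $\max_rg_{rq}\ge\delta/10$, and *dormant* if $\max_rg_{rq}\le d^{-0.275}$.

**Lemma 1 (Bounded Growth).** *At all times $g_{rq},h_{ri}\le2L$. Moreover:*

- *(a) $|b_{ri}-h_{ri}|\lesssim d^{-1/2}$.*
- *(b) If $i\in D_q$ and $x$ is $a_{rq}$ or $b_{ri}$, then $x\ge-1$, $\ell_i\le e^{1-x^3}$, and $\ell_i\max(|x|,x^2)\le1$.*
- *(c) The steps at which $a_{rq}\ge L$ add at most $1/d$ to $g_{rq}$ in total.*

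**Lemma 2 (Gradient Budgets).**

- *(a) Every sample has $\sum_t\lambda_i^t\lesssim d^{0.55}$.*
- *(b) If $h_{ri}^{t_0}\ge\delta/2$ for some $r$, then $\sum_{t\ge t_0}\lambda_i^t\lesssim d^{0.02}$.*
- *(c) If $q$ is a source, or is ignited by a task that is active at time $t_0$, then $\sum_{t\ge t_0}\Lambda_q^t\lesssim d^{0.52-\gamma}$.*

These budgets do not depend on the weights $\omega_i^t$, which is why Theorem 2 holds for every replay strategy. Part (b) says that a memorized sample has almost no gradient left to give.

**Lemma 3 (Test Error).** *At any time:*

- *(a) A task covered by the set of active tasks is learned.*
- *(b) If $S$ misses $q$ and all tasks outside $S$ are dormant, then $q$ is at chance.*

It remains to identify the active tasks. A blocker is always weaker than the task it blocks. If both are present while the blocker grows, the stronger task grows faster and becomes active anyway. Higher-signal-first with short stages arranges exactly this.

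With long stages, a weak task must instead arrive after one of its igniters has become active and before any of its blockers has. Constraints of this kind can encode satisfiability.

## 6 Conclusion

In this model, full replay reduces an NP-hard ordering problem to sorting, provided each stage ends before memorization. After memorization the hardness returns, and no reweighting of past samples removes it.

The results rely on the gaps in Condition 2 and say nothing about tasks that are neither covered nor missed. They are asymptotic, the constants are far from practical, and we report no experiments. It remains open whether weight decay, which erases memorized noise, makes ordering easy again for long stages.

# Supplementary Materials

## A Proof of Main Results

We work throughout on the event of Lemma 4 in Section B. The rest of the analysis of training is deterministic.

### A.1 Notation and Learning Dynamics

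Let
$$s=\sigma_\xi\sqrt d,\qquad \beta=200\sqrt{2\log(4N)}\,\sigma_0s,\qquad \kappa_{ij}=\frac{y_iy_j\langle\xi_i,\xi_j\rangle}{\|\xi_j\|^2}.$$
Then $s=\Theta(d^{-0.01})$ and $d^{-0.53}\lesssim\beta\lesssim d^{-0.53}$. The update is
$$w_r^{t+1}=w_r^t+\sum_p\Lambda_p^t(a_{rp}^t)^2\alpha_pv_p+\sum_i\lambda_i^t(b_{ri}^t)^2y_i\xi_i .$$
Since the noise is orthogonal to the features,
$$a_{rq}^t=a_{rq}^0+\sum_pK_{qp}\,g_{rp}^t,\qquad b_{ri}^t=b_{ri}^0+h_{ri}^t+\sum_{j\ne i}\kappa_{ij}h_{rj}^t. \tag{1}$$
In particular, $a_{rq}^t$ is nondecreasing. By Lemma 4, $|a_{rq}^0|\lesssim d^{-0.518}$ for every task, and $|a_{rq}^0|\lesssim d^{-0.67}$ for weak tasks.

If all $2R$ preactivations of a sample are at most $\delta$, its margin is at most $1$. Hence, for $i\in D_q$,
$$\ell_i<\tfrac14\quad\Longrightarrow\quad a_{rq}>\delta\ \text{ or }\ b_{ri}>\delta\ \text{ for some } r. \tag{2}$$

### A.2 Proofs of Lemmas 1–3

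**Proof of Lemma 1.** Suppose that all $g$ and $h$ are at most $2L$ up to time $t$. At those times, (a) follows from (1) and Lemma 4.

Consequently each of the $2R$ cubes in $\mu_i$ is at least $-1/d$. This gives $x\ge-1$ and $\mu_i\ge x^3-1$. Part (b) follows, because $x^3e^{1-x^3}\le1$ and $\ell_i\le1$.

By (b), one step increases $g_{rq}$ by at most
$$3n\eta\alpha_q^2\le3nd^{-0.006}\le\tfrac12, \tag{3}$$
and increases $h_{ri}$ by at most $3\eta\|\xi_i\|^2\le\frac12$. If $x\ge L$, then
$$\ell_ix^2\le e^{-x^3/2}\le\frac1{MTd^{10}}.$$
Summing over at most $MT$ steps gives (c). The same bound holds for $h_{ri}$ over the steps with $b_{ri}\ge L$.

At a step with $a_{rq}<L$, equation (1) gives $g_{rq}\le L+1$. Applying this at the last such step, if there is one, gives $g_{rq}^{t+1}\le L+\frac32+\frac1d\le2L$. The argument for $h_{ri}$ is the same, using (a). This closes the induction. ∎

**Proof of Lemma 2.** (a) The cross terms in (1) can exceed the initial values $b^0_{ri}$ and change their signs. We therefore follow each sample $i$ in the neuron $r=r_i$ given by Lemma 4(c).

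We prove by induction on $t$ that
$$\|\xi_j\|^2\sum_{u<t}\lambda_j^u\le8/\beta\quad\text{for all } j. \tag{4}$$
Assume (4) at time $t$, fix $i$, and put $z_u=\beta+h_{ri}^u$. We claim that $b_{ri}^u\ge z_u/2$ for all $u\le t$.

If $h_{ri}^u\ge d^{-0.1}$, the claim follows from Lemma 1(a).

Otherwise $h_{ri}^{u'}<d^{-0.1}$ for all $u'\le u$. We show by a second induction, on $u'\le u$, that $|b_{rj}^{u'}|\le\beta/50$ for all $j\ne i$. If this holds before time $u'$, then (4) gives
$$h_{rj}^{u'}\le(8/\beta)(\beta/50)^2\le\beta/300\qquad(j\ne i).$$
So every $h$ in neuron $r$ is at most $d^{-0.1}$. Each cross sum in (1) is then $\lesssim d^{-0.6}$, hence at most $\beta/300$. Therefore
$$|b_{rj}^{u'}|\le\beta/100+2\beta/300\le\beta/50,$$
which closes the second induction. The same bound on the cross sum gives $b_{ri}^u\ge\beta+h_{ri}^u-\beta/300\ge z_u/2$, proving the claim.

It follows that $z_{u+1}\ge z_u+\frac14\|\xi_i\|^2\lambda_i^uz_u^2$ for $u\le t$. Since $z_u\le3L$, Lemma 5(a) applies and gives (4) for sample $i$ at time $t+1$. Finally, $8/(\beta\|\xi_i\|^2)\lesssim d^{0.55}$.

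(b) From time $t_0$ on, Lemma 1(a) gives $b_{ri}\ge h_{ri}/2$. Lemma 5(a), applied to $z=h_{ri}$, bounds the sum by $16/(\delta\|\xi_i\|^2)\lesssim d^{0.02}$.

(c) Some neuron has $\alpha_q^2a_{rq}^{t_0}\gtrsim d^{-0.52+\gamma}$. For a source, this follows from $\max_ra_{rq}^0\ge\alpha_q\sigma_0$. For a weak task with an active igniter $p$, some $r$ has $a_{rq}^{t_0}\ge K_{qp}\delta/10-|a_{rq}^0|$, and the first term dominates because $K_{qp}\ge d^{-0.22}$.

By (1),
$$a_{rq}^{t+1}\ge a_{rq}^t+\alpha_q^2\Lambda_q^t(a_{rq}^t)^2.$$
Lemma 1(b) and (3) give $\alpha_q^2\Lambda_q^ta_{rq}^t\le1$. Lemma 5(a) now bounds the sum by $2/(\alpha_q^2a_{rq}^{t_0})\lesssim d^{0.52-\gamma}$. ∎

We record one consequence of Lemma 2(a). For every weak task $q$,
$$\alpha_q^2\sum_t\Lambda_q^t\lesssim d^{0.25}. \tag{5}$$

**Proof of Lemma 3.** The margin of a test sample of task $q$ is distributed as $G+Z$, where
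$$G=\sum_ra_{rq}^3,\qquad Z=\sum_r\langle w_r,\xi\rangle^3 .$$

(a) By (1), $\max_ra_{rq}\gtrsim d^{-1/2+\gamma}$. The negative cubes in $G$ have total size $\lesssim d^{-1.55}$, so $G\gtrsim d^{-3/2+3\gamma}$. Also
$$Hw_r=Hw_r^0+\sum_ih_{ri}\,y_i\xi_i/\|\xi_i\|^2,$$
so $\langle w_r,\xi\rangle$ is a centered Gaussian with standard deviation $\sigma_\xi\|Hw_r\|\lesssim d^{-1/2}$. An error requires $|\langle w_r,\xi\rangle|\ge(G/R)^{1/3}\gtrsim d^{-1/2+\gamma}$ for some $r$. This has probability at most $\exp(-d^\gamma)$.

(b) Up to the present time, (1) and the definition of missing give
$$|a_{rq}-g_{rq}|\lesssim d^{-0.67}+d^{-0.53-\gamma}+d^{-0.27}d^{-0.275}\lesssim d^{-0.53-\gamma}.$$
By (5) and Lemma 5(b), $|a_{rq}|\lesssim d^{-0.53-\gamma}$. Hence $|G|\lesssim d^{-1.59-3\gamma}$.

Let $P$ be the projector in Lemma 4(d). Training does not change $Pw_r$. Keeping only the third Hermite component of $Z$, and then projecting,
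$$\mathbb EZ^2\ge6\sigma_\xi^6\Big\|\sum_r(Hw_r)^{\otimes3}\Big\|_F^2\ge6\sigma_\xi^6\Big\|\sum_r(Pw_r^0)^{\otimes3}\Big\|_F^2\gtrsim d^{-3.18}.$$
Since $Z$ is symmetric, the test error differs from $1/2$ by at most $\mathbb P(|Z|\le|G|)$. By Lemma 6, this probability is $\lesssim d^{-\gamma}$. ∎

### A.3 Proof of Theorem 1

For full replay, let $I$ be the last stage. For joint training, let $I$ be the first $\lceil d^{0.52}/\eta\rceil$ steps. In both cases all tasks are present during $I$, and $\eta t\lesssim d^{0.55-\gamma}$ up to the end of $I$. Steps 1–3 concern only times up to the end of $I$.

If $p$ blocks $q$, then $\alpha_p<\alpha_q$. So in both cases no task arrives later than one of its blockers.

**Step 1: nothing is memorized.** Let $B=\max_{r,i}|b_{ri}^0|\lesssim d^{-0.53}$. Suppose that all $|b_{ri}|\le2B$ before time $t$. Then
$$h_{ri}^t\le12\eta t\|\xi_i\|^2B^2\lesssim d^{-\gamma}B,$$
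and (1) gives $|b_{ri}^t|\le2B$. By induction this bound holds throughout. By (2), if $q$ has arrived and $\max_ra_{rq}^t\le\delta$, then
$$\Lambda_q^t\ge\frac{3\eta}{4M}. \tag{6}$$

**Step 2: a task whose preactivation exceeds $\delta$ is active.** Let $t_2$ be the first time at which some $a_{rq}$ exceeds $\delta$, and fix such an $r$. Let $t_1$ be the first time at which $a_{rq}\ge\delta/2$. Write
$$a_{rq}=g_{rq}+f+e,\qquad f=\sum_{p\text{ blocks }q}K_{qp}g_{rp}.$$
The remainder $e$ consists of the initial value and the contributions of non-blockers. So $|e|\lesssim d^{-\gamma}$, and in particular $|e|\le\delta/100$. Until $q$ arrives we have $g_{rq}=f=0$, so $q$ arrives before time $t_1$.

For a blocker $p$,
$$K_{qp}\alpha_p^2=\alpha_q^2A_{pq}^2/K_{qp}\le d^{-\gamma}\alpha_q^2 .$$
By (3), each step increases $f$ by $\lesssim d^{-\gamma}\eta\alpha_q^2$, and increases $g_{rq}+f$ by at most $\delta/100$. Hence $g_{rq}+f$ is at most $0.52\delta$ at time $t_1$ and at least $0.99\delta$ at time $t_2$.

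For $t_1\le t<t_2$, inequality (6) shows that each step increases $g_{rq}$ by at least
$$\frac{3\eta\alpha_q^2\delta^2}{16M}\gtrsim\eta\alpha_q^2 .$$
This exceeds the increase of $f$. Therefore $g_{rq}^{t_2}\ge0.47\delta/2$, and $q$ is active.

**Step 3: all of $\mathcal R$ becomes active.** List $\mathcal R$ so that each task is a source or is ignited or blocked by an earlier task on the list. Suppose that the tasks listed before $q$ are active at a time $t_0\in I$.

If one of them blocks $q$, then $\max_ra_{rq}^{t_0}>\delta$ already. Otherwise, Lemma 2(c) and (6) show that $\max_ra_{rq}\le\delta$ can last only $\lesssim d^{0.52-\gamma}/\eta$ further steps. By Step 2, $q$ is then active.

The sum of these $M$ or fewer delays is less than $|I|$. Active tasks stay active, so Lemma 3(a) proves the first assertion.

**Step 4: tasks outside $\mathcal R$ stay dormant.** Now allow any of the training schedules, of any admissible length. Every $q\notin\mathcal R$ is weak, and all members of $\mathcal R$ are faint for it.

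Suppose that $|a_{rq}|\le d^{-0.265}$ before time $t$, for all $r$ and all $q\notin\mathcal R$. By (5), these tasks have $g_{rq}^t\lesssim d^{-0.28}$. Then (1) gives
$$|a_{rq}^t|\lesssim d^{-0.27}+d^{0.005}d^{-0.28},$$
so $|a_{rq}^t|\le d^{-0.265}$. By induction these tasks are always dormant, and Lemma 3(b) proves the second assertion. ∎

### A.4 Proof of Theorem 2

We prove the following by induction along $\pi$. *Each task in $\mathcal A(\pi)$ is active from the end of its stage onward, and every other task is dormant at all times.* Lemma 3 then gives the claims about test error.

Let the stage of $q$ begin at time $t_0$, and let $\mathcal A'$ be the set of members of $\mathcal A(\pi)$ that precede $q$. The samples of $q$ have weight zero before $t_0$. Later tasks have $g=0$ until the stage of $q$ has ended.

**Case 1: a member of $\mathcal A'$ blocks $q$.** From time $t_0$ on, some neuron has $a_{rq}\ge d^\gamma\delta/10-1\ge d^{\gamma/2}$. By Lemma 1(b), $\ell_i\le\exp(1-d^{3\gamma/2})$ for every $i\in D_q$. All $|a_{rq}|$ are at most $d$, by (1) and Lemma 1. Since $\log T\le d^{c_0}$,
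$$g_{rq}\le3nMTd^2\exp(1-d^{3\gamma/2})\le1/d$$
for all $r$ and at all times. So $q$ is dormant.

**Case 2: $q\in\mathcal A(\pi)$.** By Lemma 2(c), $\sum_t\Lambda_q^t\lesssim d^{0.52-\gamma}$. Fix $i\in D_q$. Then $\|\xi_i\|^2\sum_t\lambda_i^t\lesssim d^{1/2-\gamma}$. Lemmas 1(a) and 5(b) give $|b_{ri}|\lesssim d^{-1/2}$ for all $r$, at all times.

If $\ell_i\ge1/4$ throughout the stage, then $\sum_t\lambda_i^t\ge3\eta T/(4N)\gtrsim d^{0.52}$, a contradiction. By (2), some $a_{rq}$ therefore exceeds $\delta$ during the stage.

The blockers of $q$ are dormant or have not arrived. So during the stage,
$$|a_{rq}-g_{rq}|\lesssim d^{-\gamma}+d^{0.2}d^{-0.275}.$$
Hence $g_{rq}\ge\delta/2$, and $q$ is active.

**Case 3: $q$ is weak and all members of $\mathcal A'$ are faint for it.** This is the only remaining case. Up to the end of the stage,
$$|a_{rq}-g_{rq}|\lesssim d^{-0.27}+d^{0.005}d^{-0.275}\lesssim d^{-0.27}.$$
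By (5) and Lemma 5(b), $|a_{rq}|\lesssim d^{-0.27}$ and $g_{rq}\lesssim d^{-0.29}$ during this period. In regime (ii), $g_{rq}$ never changes again, so $q$ is dormant.

In regime (i), Lemma 2(a) and $\eta T/N\gtrsim d^{0.55+\gamma}$ force each $i\in D_q$ to have $\ell_i<1/4$ at some time in the stage. By (2), some $b_{ri}$ then exceeds $\delta$, so $h_{ri}\ge\delta/2$.

By Lemma 2(b), the sum of $\Lambda_q^t$ over all later stages is $\lesssim d^{0.02}$. Later steps with $a_{rq}<L$ therefore add $\lesssim\alpha_q^2L^2d^{0.02}\lesssim d^{-0.28}$ to $g_{rq}$. The other steps add at most $1/d$, by Lemma 1(c). So $q$ remains dormant whatever happens later. This completes the induction.

**Training accuracy.** In regime (i), the argument just given shows that every sample, of any task, has margin above $1$ at some time in its own stage. Afterwards $a_{rq}$ does not decrease. Also $|b_{ri}|\le3L$, and $b_{ri}$ falls by $\lesssim d^{-1/2}$, by Lemma 1(a) and the monotonicity of $h_{ri}$. The margin thus falls by $\lesssim d^{-1/2}$ and stays positive. ∎

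### A.5 Proof of Theorem 3 and Corollary 1

The layered construction adapts the reduction of Gabow et al. (1976) for paths that avoid forbidden pairs. Let $\varphi$ have $k$ variables and $l$ clauses, each with three literals.

**Tasks.** We create the following tasks.

- Layer $V_0$ is a source of strength $d^{0.001}$.
- For $1\le j\le k$, layer $V_j$ has two *variable tasks*, $x_j$ and $\bar x_j$, of strength $d^{-0.16}$.
- For $1\le j\le l$, layer $V_{k+j}$ has three *clause tasks* of strength $d^{-0.15}$, one for each literal of clause $j$.
- There are $M-M_0$ *probe tasks* of strength $d^{-0.15}$. Here $M_0=1+2k+3l$ and $M=\lceil M_0^{1/\varepsilon}\rceil+1$, so $M_0<M^\varepsilon$.

**Correlations.** A variable task and a clause task *conflict* if their literals are negations of each other. Set

- $A=d^{-0.005}$ for conflicting pairs;
- $A=d^{-0.02}$ for all other pairs in consecutive layers;
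- $A=d^{-0.45}$ between each probe and each task of $V_{k+l}$;
- $A=0$ for all remaining pairs of distinct tasks.

Take $n=1$, $\eta=d^{-0.01}$ and $R=\lceil(4N)^{C_0}\log d\rceil$. Take $d=M^C$, where the constant $C$ is a sufficiently large multiple of $1000$. Condition 1 then holds. The matrix $A$ is diagonally dominant, so it is the Gram matrix of unit vectors. (Taking $d=2^{CM}$, written in binary, would instead make $R$ polylogarithmic in $d$.)

The nonzero transfer coefficients between distinct tasks are listed below. They verify Condition 2.

| From $p$ to $q$ | $K_{qp}$ | Type |
|---|---|---|
| source to $V_1$ | $d^{-0.181}$ | ignites |
| $V_1$ to source | $d^{0.141}$ | blocks |
| other non-conflicting pairs in consecutive layers | in $[d^{-0.03},d^{-0.01}]$ | ignites |
| variable task to conflicting clause task | $d^{0.005}$ | blocks |
| clause task to conflicting variable task | $d^{-0.015}$ | ignites |
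| between $V_{k+l}$ and a probe | $d^{-0.45}$ | faint |

A set that meets every layer covers all $M$ tasks. In particular $\mathcal R$ does. Probes have no igniters, so they never enter a cascade. A cascade that is disjoint from $V_{k+l}$ misses every probe.

**Satisfiable formulas.** Fix a satisfying assignment. Put the source first. Follow it with one task carrying a true literal from each layer, in layer order, and then with the remaining tasks.

No two chosen tasks conflict. Each chosen task is therefore ignited by its predecessor and is not blocked on arrival. So $\mathcal A(\pi)$ meets every layer, and Theorem 2 shows that all tasks are learned.

**Unsatisfiable formulas.** Suppose that $\mathcal A(\pi)$ meets $V_{k+l}$. For $1\le j\le k+l$, let $p_j$ be the first task of $V_j\cup\dots\cup V_{k+l}$ to enter the cascade.

The task $p_j$ has an igniter that entered earlier, and this igniter must lie in a layer below $V_j$. By the table, ignition never moves up by more than one layer. Hence $p_j\in V_j$, and its igniter lies in $V_{j-1}$. It follows that $p_1,\dots,p_{k+l}$ enter in this order.

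Make the literals $p_1,\dots,p_k$ true. None of them blocks $p_{k+j}$, so the literal of $p_{k+j}$ is true for every $j$. This assignment satisfies $\varphi$.

Thus, if $\varphi$ is unsatisfiable, every cascade misses every probe. By Theorem 2, at least $M-M_0>M-M^\varepsilon$ tasks are at chance.

**Higher-signal-first.** In such an order, all clause tasks precede all variable tasks. No clause task enters the cascade, so every probe is at chance.

**Approximation.** If $\varphi$ is satisfiable, an order within a factor $M^{1-\varepsilon}$ of the optimum learns at least $M^\varepsilon>M_0$ tasks. Its cascade must then meet $V_{k+l}$. Computing the cascade of the returned order therefore decides satisfiability in polynomial time. ∎

**Proof of Corollary 1.** Take a source $o$ of strength $d^{0.001}$, two tasks $p,q$ of strength $d^{-0.16}$, and $M-3$ probes of strength $d^{-0.15}$. Let $A_{op}=d^{-0.02}$ and $A_{pq}=d^{-0.005}$. Give each probe correlation $d^{-0.45}$ with $q$, and set all other correlations to zero.

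Then $o$ ignites $p$ and $p$ ignites $q$. An order beginning with $o,p,q$ covers every task.

Now raise $\alpha_q$ to $d^{-0.15}$. Then $p$ blocks $q$, and $q$ has no igniter, so every cascade misses every probe. Lowering $A_{pq}$ to $d^{-0.02}$ makes $p$ ignite $q$ again. All three instances satisfy Condition 2, and Theorem 2 applies to each. ∎

## B Supplementary Lemmas

**Lemma 4 (Initialization).** *Under Condition 1, the following hold with probability $1-O(1/d)$.*

- *(a) $0.9s\le\|\xi_i\|\le1.1s$, and $|\kappa_{ij}|\lesssim d^{-1/2}$ for $i\ne j$.*
- *(b) $|a_{rq}^0|\lesssim\alpha_q\sigma_0$, $\ \max_ra_{rq}^0\ge\alpha_q\sigma_0$, $\ |b_{ri}^0|\lesssim\beta$, and $\|w_r^0\|\le2\sigma_0\sqrt d$.*
- *(c) Each sample $i$ has a neuron $r_i$ with $b_{r_ii}^0\ge\beta$ and $|b_{r_ij}^0|\le\beta/100$ for all $j\ne i$.*
- *(d) If $P$ projects onto the orthogonal complement of all features and all training noise vectors, then $\|\sum_r(Pw_r^0)^{\otimes3}\|_F^2\ge(\sigma_0^2d/2)^3$.*

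*Proof.* Parts (a) and (b) follow from Gaussian and chi-square tail bounds and a union bound. The lower bound in (b) fails with probability at most $0.85^R$ for each task.

For (d), the same tail bounds give $\|Pw_r^0\|^2\ge0.9\sigma_0^2d$ and $|\langle Pw_r^0,Pw_{r'}^0\rangle|\lesssim\sigma_0^2\sqrt d$ for $r\ne r'$. The squared norm in (d) equals $\sum_{r,r'}\langle Pw_r^0,Pw_{r'}^0\rangle^3$, and the diagonal terms dominate.

For (c), condition on data satisfying (a), and put $u=\sqrt{2\log(4N)}$. For a fixed neuron, the variables $Y_j=b_{rj}^0/(\sigma_0\|\xi_j\|)$ are standard Gaussians whose correlations satisfy $|\rho_{ij}|\lesssim d^{-1/2}$. For $j\ne i$, write $Y_j=\rho_{ij}Y_i+Y_j'$. The $Y_j'$ are independent of $Y_i$ and have variance at most $1$.

With probability at least $1/2$, all $|Y_j'|\le u$. Independently, $Y_i\in[300u,301u]$ with probability at least $(4N)^{-C}$, for an absolute constant $C$. When both events occur, $|Y_j|\le1.5u$ for all $j\ne i$, and the neuron satisfies (c).

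Neurons are independent and $R\ge(4N)^{C_0}\log d$. For large $C_0$, a given sample therefore has no such neuron with probability at most $d^{-2}$. A union bound over samples finishes the proof. ∎

The next lemma is a form of the tensor power estimates of Allen-Zhu and Li (2020) and Jelassi and Li (2022).

**Lemma 5 (Scalar Recursions).** *Let $c_t\ge0$.*

- *(a) If $z_t>0$, $\ z_{t+1}\ge z_t+c_tz_t^2$ and $c_tz_t\le1$ for $t_0\le t<t_1$, then $\sum_{t_0\le t<t_1}c_t\le2/z_{t_0}$.*
- *(b) Let $y_t=\sum_{u<t}c_ux_u^2$. If $|x_t|\le B+y_t$ for $t\le t_1$ and $4B\sum_{u<t_1}c_u\le1$, then $|x_t|\le2B$ and $y_t\le4B^2\sum_{u<t}c_u$ for $t\le t_1$.*

*Proof.* For (a), sum the inequalities
$$\frac1{z_t}-\frac1{z_{t+1}}\ge\frac{c_t}{1+c_tz_t}\ge\frac{c_t}2 .$$
For (b), if $|x_u|\le2B$ for all $u<t$, then $y_t\le4B^2\sum_{u<t}c_u\le B$, and so $|x_t|\le2B$. ∎

**Lemma 6 (Carbery and Wright, 2001).** *There is an absolute constant $C$ with the following property. If $Z$ is a polynomial of degree at most three in a Gaussian vector and $\mathbb EZ^2>0$, then for every $\theta>0$,*
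$$\mathbb P\big(|Z|\le\theta\,(\mathbb EZ^2)^{1/2}\big)\le C\theta^{1/3}.$$
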